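# Covariate Shift with Learned Features: A Gain Law and an Error Floor for Wide erf Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact theories of covariate shift in neural networks have largely kept the features frozen, and they find that width improves robustness. We study wide, bias-free two-layer networks whose features are learned by gradient flow on high-dimensional Gaussian data with well-conditioned covariance. For the erf activation, we prove that a change of covariance multiplies each learned feature by an explicit gain. The gain depends only on the norm of the feature and on the joint spectrum of the two covariances. This law holds for smooth convex losses and all low-dimensional targets, beyond logarithmic training times, as long as the weights stay bounded. When the training covariance has boundedly many distinct eigenvalues, it determines the shifted error of every such run that learns a narrow erf teacher. For random teachers this error is positive under both strictly hard and strictly easy shifts. For a one-neuron teacher, squared loss and fixed output weights, we prove that training succeeds. With infinite data the error floor then lasts for a time proportional to the smaller of the width and the dimension, whereas a network of width one becomes robust in constant time.

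## 1 Introduction

Neural networks that are accurate on their training distribution often fail under mild changes in their inputs [2]. A theory of this failure should say which changes matter, how much error they cause, and whether larger models are safer.

The paper [1] answers these questions for random feature regression on Gaussian data. There a shift acts through the joint spectral distribution of the training and test covariances. Once the overall scale is normalized, *hard* shifts raise the bias, *easy* shifts lower it, and overparameterization helps. That paper leaves open learned features, other losses and non-asymptotic bounds.

We show that learning the features changes the answers. A wide network does not erase its random initialization. Training filters the initial weights through the training covariance, and the network learns to compensate for the noise that they add to each preactivation. This noise averages out across neurons, so it is invisible in the unshifted error. Under a shift its variance changes, and the compensation becomes wrong. The effect needs no unexplored directions, spurious correlations or misspecification, and for erf networks it can be computed exactly.

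### 1.1 Contributions

Let $m$ be the smallest of the width, the dimension, and the number of samples per dimension. Under the assumptions of Section 2, we obtain the following.

1. **A decomposition for bounded smooth activations.** Each neuron is a learned part plus a filtered copy of its initialization (Theorem 3). This holds up to time $(\log m)^{5/4}$, while the weights stay bounded and keep a positive overlap with their initial values.
2. **A gain law for erf networks.** On the same time scale, assuming only bounded weights, a shift multiplies each learned feature by a gain that does not depend on the loss, the target or the training path (Theorem 4).
3. **An exact error floor.** If the training covariance has boundedly many distinct eigenvalues, every such run that learns a narrow teacher has an explicit shifted error (Theorem 5). Easy shifts hurt too (Corollary 6).
4. **A cost of width.** For a one-neuron teacher, squared loss and fixed output weights, training reaches this floor. With infinite data it stays near the floor for a time of order $m$ (Theorem 7).

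### 1.2 Related Work

The closest work is [1], whose spectral description of shifts we adopt. Later analyses of disagreement [3] and of the benefits of width under shift [4] also freeze the features.

The erf teacher–student model goes back to [5], and its overparameterized dynamics are studied in [6]. Equations for stochastic gradient descent with general covariance, at fixed width, appear in [7]. We use the mean-field scaling of [8]. For isotropic data, it is known that the uninformative part of the weights acts as a Gaussian smoothing of the activation [9, 10]. Theorem 3 builds on that idea.

Standard mean-field error bounds grow exponentially in time, and so stop at a small multiple of $\log m$. The work [11] passes this barrier under structural conditions that it verifies for single-index targets. We track less information, which lets us pass it for all low-dimensional targets.

Surviving initial weights are known to cause errors in directions that the training data do not explore [12, 13]. Other mechanisms include spurious correlations [14] and the learning of background features in structured data models [15]. Here both covariances are well conditioned, and a narrow model transfers perfectly. Our conservation law is in the spirit of the balancedness identities of [16], but its symmetry emerges only at large width.

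## 2 Covariate Shift in Trained Two-Layer Networks

**Problem setup and notation.** Training covariates follow $\mathcal N(0,\Sigma)$ on $\mathbb R^d$, and test covariates follow $\mathcal N(0,\Sigma^*)$. The conditional law of the label $y$ depends on $x$ only through $\beta_1\cdot x,\dots,\beta_K\cdot x$, and is otherwise arbitrary. The covariances and the $\beta_k$ are deterministic.

Write $\operatorname{avg}_j=\frac1N\sum_{j=1}^N$. The network is
$$f(x)=\operatorname{avg}_j a_j\,\sigma(w_j\cdot x).$$
It is trained by gradient flow on a loss $\ell(f,y)$:
$$\dot w_j=-a_j\,\hat{\mathbb E}\big[\ell'(f,y)\,\sigma'(w_j\cdot x)\,x\big],\qquad \dot a_j=-\eta\,\hat{\mathbb E}\big[\ell'(f,y)\,\sigma(w_j\cdot x)\big].\tag{1}$$
Here $\ell'=\partial_f\ell$, and $\hat{\mathbb E}$ averages over $n$ independent training pairs. The case $n=\infty$ is the population flow. The $w_j(0)$ are independent $\mathcal N(0,I/d)$ vectors, independent of the data. We set
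$$m=\min(N,\ d,\ n/d),\qquad T=(\log m)^{5/4},\qquad \|g\|_\Gamma^2=\mathbb E_{x\sim\mathcal N(0,\Gamma)}\,g(x)^2 .$$

**Assumption 1.** There are constants $\kappa,B\ge2$ such that:

- The eigenvalues of $\Sigma$ and $\Sigma^*$ lie in $[1/\kappa,\kappa]$.
- $K\le\kappa$, $N\le d^\kappa$, $0\le\eta\le\kappa$ and $|a_j(0)|\le B$.
- $\ell(\cdot,y)$ is convex, $\ell'(\cdot,y)$ is $\kappa$-Lipschitz, and $|\ell'(0,y)|\le\kappa$.
- $\sigma\in C^2$, and $|\sigma|,|\sigma'|,|\sigma''|\le\kappa$.

This covers the logistic loss, and the squared loss with bounded labels. An *erf network* has $\sigma(t)=2\Phi(t)-1$, where $\Phi$ is the standard normal distribution function.

Let $t_B$ be the first time that some $|a_j|$ or $|w_j|$ exceeds $B$. Constants $c$, $C$ and $O(\cdot)$ depend only on $\kappa$ and $B$. "With high probability" means with probability tending to one as $m\to\infty$, uniformly under Assumption 1.

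**Spectral assumptions.** Following [1], let $\lambda_i$ be the eigenvalues of $\Sigma$, and let $r_i$ be the test variance along the $i$th eigenvector. Let $(\lambda,r)$ have the empirical law $\mu$ of these pairs. Define
$$\tau(u)=\mathbb E_\mu[\lambda e^{-u\lambda}],\qquad \tau^*(u)=\mathbb E_\mu[re^{-u\lambda}].$$
These are the values at $\Gamma=\Sigma$ and $\Gamma=\Sigma^*$ of $\tau_\Gamma(u)=d^{-1}\operatorname{tr}(\Gamma e^{-u\Sigma})$.

Suppose that $\mathbb E r=\mathbb E\lambda$ and that $\mathbb E[r\mid\lambda]/\lambda$ is not constant. The shift is *strictly hard* if this ratio is nonincreasing in $\lambda$, and *strictly easy* if it is nondecreasing. These are the nontrivial hard and easy shifts of [1]. All these definitions also apply to a limiting law $\mu$.

### 2.1 When does a shift hurt a learned feature?

A single trained neuron is robust to every shift that we allow.

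**Proposition 1.** *Consider an erf network with $N=1$, $a_1=1$, $\eta=0$, $n=\infty$ and $\ell=(f-y)^2$. Suppose that $\mathbb E[y\mid x]=f^*(x)=\sigma(\beta\cdot x)$, with $|\beta|\le\kappa$ and $|w_1(0)|\le2$. Then $\|f_t-f^*\|_{\Sigma^*}\le Ce^{-ct}$.*

To motivate what changes at large width, suppose that each neuron has the form $w_j=\theta_j+e^{-u_j\Sigma/2}w_j(0)$. The second term adds noise to the preactivation, of variance $\tau(u_j)$ in training and $\tau^*(u_j)$ in testing. Averaging over neurons replaces $\sigma$ by
$$\sigma_\tau(t)=\mathbb E\,\sigma(t+\sqrt\tau Z),\qquad Z\sim\mathcal N(0,1).$$
For erf networks, $\sigma_\tau(t)=\sigma(t/\sqrt{1+\tau})$. The training loss therefore sees only the *effective feature* $v_j=\theta_j/\sqrt{1+\tau(u_j)}$. We will prove that $|w_j|^2-u_j$ is nearly conserved, so that $u_j$ is determined by $|v_j|$. This leads to the following definition.

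**Definition 1.** Let $H(u)=u+1-\mathbb E_\mu e^{-u\lambda}$. For $q\ge0$, let $u(q)\ge0$ solve
$$H(u)=q\,(1+\tau(u)).\tag{2}$$
The *gain* of the shift is
$$\xi(q)=\sqrt{\frac{1+\tau(u(q))}{1+\tau^*(u(q))}}.$$

We have $H(0)=0$, $H'=1+\tau$ and $\tau'\le0$. Hence $H/(1+\tau)$ has derivative at least one on $[0,\infty)$. It follows that $u(q)$ is unique and 1-Lipschitz, and that $\xi$ is bounded and $C$-Lipschitz.

**Proposition 2.** *For every $q>0$, a strictly hard shift has $\xi(q)<1$ and a strictly easy shift has $\xi(q)>1$. For any shift, $\xi\equiv1$ if and only if $\mathbb E[r\mid\lambda]=\lambda$ almost surely. Otherwise $\xi(q)=1$ only at isolated values of $q$.*

The formulas of [1] contain an analogous scale factor, which equals one whenever $\operatorname{tr}\Sigma^*=\operatorname{tr}\Sigma$. Here equal traces guarantee only $\xi(0)=1$.

**Example 1.** Take the 4-spike spectrum of [1], in which $\lambda=4$ with probability $1/5$ and $\lambda=1/4$ otherwise. Let $\Sigma^*=I$, so that the traces agree. For $q=1$, equation (2) reads $u=e^{-4u}+e^{-u/4}$. This gives $u\approx0.84$ and $\xi(1)\approx0.85$.

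### 2.2 Main Result: The Form of a Trained Network under Covariate Shift

The first theorem justifies the decomposition above for general activations.

**Theorem 3.** *There is a deterministic subspace $S$, of dimension at most $C\sqrt d$, such that the following holds with high probability. Let $t\le\min(T,t_B)$, and suppose that $w_j(s)\cdot w_j(0)\ge1/B$ for all $j$ and all $s\le t$. Let $\theta_j$ be the projection of $w_j(t)$ onto $S$. Then there are numbers $|u_j|\le C$ such that*
$$\max_j\big|w_j(t)-\theta_j-e^{-u_j\Sigma/2}w_j(0)\big|\le Cm^{-1/11},$$
$$\big\|f_t-\operatorname{avg}_j a_j\,\sigma_{\tau_\Gamma(u_j)}(\theta_j\cdot x)\big\|_\Gamma\le Cm^{-1/11}\qquad\text{for }\Gamma\in\{\Sigma,\Sigma^*\}.$$

For erf networks the overlap condition is unnecessary, and the $u_j$ can be eliminated.

**Theorem 4 (gain law).** *For an erf network, with high probability, the conclusions of Theorem 3 hold for all $t\le\min(T,t_B)$. Moreover $u_j=|w_j(t)|^2-1+O(m^{-1/11})$, and the effective features $v_j=\theta_j/\sqrt{1+\tau(u_j)}$ satisfy*
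$$\big\|f_t-\operatorname{avg}_j a_j\,\sigma(v_j\cdot x)\big\|_{\Sigma}\le Cm^{-1/11},$$
$$\big\|f_t-\operatorname{avg}_j a_j\,\sigma\big(\xi(|v_j|^2)\,v_j\cdot x\big)\big\|_{\Sigma^*}\le Cm^{-1/11}.$$

The same network thus computes one function on typical training inputs and another on typical test inputs. The rule that converts the first into the second involves only $\mu$.

The horizon $T$ exceeds every constant multiple of $\log m$. When $N$ and $n/d$ are positive powers of $d$, it therefore includes the time scale $\log d$ needed to leave a saddle from initial overlaps of size $d^{-1/2}$.

### 2.3 Test Error of Learned Features under Covariate Shift

Consider a teacher $f^*$ and its distorted version $f^\sharp$,
$$f^*(x)=\sum_{k=1}^K b_k\,\sigma(\beta_k\cdot x),\qquad f^\sharp(x)=\sum_{k=1}^K b_k\,\sigma\big(\xi(|\beta_k|^2)\,\beta_k\cdot x\big),$$
where $|b_k|,|\beta_k|\le\kappa$. Write $E_\Gamma(t)=\|f_t-f^*\|_\Gamma^2$, and call $E_\sharp=\|f^\sharp-f^*\|_{\Sigma^*}^2$ the *error floor*.

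**Theorem 5 (error floor).** *Consider an erf network, and suppose that $\Sigma$ has at most $\kappa$ distinct eigenvalues. For every $\varepsilon>0$ there is $\delta_0=\delta_0(\varepsilon,\kappa,B)>0$ such that, with high probability, for all $t\le\min(T,t_B)$,*
$$\|f_t-f^*\|_\Sigma\le\delta_0\quad\Longrightarrow\quad\|f_t-f^\sharp\|_{\Sigma^*}\le\varepsilon .$$
*In that case $|E_{\Sigma^*}(t)^{1/2}-E_\sharp^{1/2}|\le\varepsilon$.*

The theorem does not require knowing how the student represents the teacher or how training found that representation. For random teachers, as in [1], the floor has a closed form.

**Corollary 6.** *Fix $b\ne0$. Let the $\beta_k$ be independent $\mathcal N(0,I/d)$ vectors, and suppose that the empirical law of $(\lambda,r)$ converges. Let $\xi=\xi(1)$ and $s_*=\mathbb E r$ under the limiting law. Then, in probability,*
$$E_\sharp\ \longrightarrow\ |b|^2\;\mathbb E\big[\sigma(\xi\sqrt{s_*}\,Z)-\sigma(\sqrt{s_*}\,Z)\big]^2 .$$
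*If the limiting shift is strictly hard or strictly easy, this limit is positive. In the setting of Theorem 5 there is then $c_1>0$ such that, with probability tending to one, $E_\Sigma(t)+E_{\Sigma^*}(t)\ge c_1$ for all $t\le\min(T,t_B)$.*

On this time scale, no run with bounded weights is accurate on both distributions, although the teacher itself is a narrow network with zero error on both. The distinction between hard and easy shifts now determines the *direction* of the distortion.

### 2.4 Training Time, Covariate Shifts and Overparameterization

For a one-neuron teacher we can prove that training succeeds, allow any spectrum permitted by Assumption 1, and follow the flow for much longer.

**Theorem 7.** *Consider an erf network with $a_j=1$, $\eta=0$ and $\ell=(f-y)^2$. Suppose that $\mathbb E[y\mid x]=f^*(x)=\sigma(\beta\cdot x)$, with $|\beta|\le\kappa$. For large $m$, with probability at least $0.99$,*
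$$\|f_t-f^*\|_\Sigma\le C\big(e^{-ct}+m^{-1/10}\big),$$
$$\|f_t-f^\sharp\|_{\Sigma^*}\le C\big(e^{-ct}+m^{-1/10}+\sqrt{t/m}\,\big).$$
*These bounds hold for all $t\le m^{1/12}$, and the weights stay bounded by $C$ on that interval. If $n=\infty$, the two bounds hold for all $t\ge0$, with $m=\min(N,d)$.*

Compare this with Proposition 1 under a fixed strictly hard or strictly easy shift, with $|\beta|$ bounded away from zero. The narrow and the wide network both learn the target in constant time. The narrow network is then robust. The wide one, even with infinite data, keeps a constant shifted error for a time at least proportional to $\min(N,d)$.

The function $f^\sharp$ depends on neither the initialization nor the sample. The floor is therefore bias, and averaging successful runs does not remove it.

For binary labels with $\mathbb P(y=1\mid x)=\Phi(\beta\cdot x)$, the floor appears as miscalibration. On shifted data the predicted probability $(1+f_t)/2$ is close to $\Phi(\xi(|\beta|^2)\,\beta\cdot x)$. Hard shifts make the network underconfident, and easy shifts make it overconfident.

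## 3 Conclusion

For wide erf networks, the effect of a covariance shift on learned features reduces to one scalar equation. Two conclusions of the random feature theory reverse: easy shifts can create error, and width can delay robustness.

The results are limited to Gaussian covariates, bias-free networks and unregularized gradient flow, and the explicit gain is specific to erf. We do not prove that training succeeds for teachers with several neurons. We also do not prove a matching upper bound on the time needed to become robust. Whether the floor is permanent when an overparameterized network interpolates a finite sample remains open.

## Appendix A: Preliminaries and Proofs for Section 2.1

We use four standard Gaussian facts [18].

- **Stein's lemma.** If $x\sim\mathcal N(0,\Gamma)$, then $\mathbb E[g(x)x]=\Gamma\,\mathbb E\nabla g(x)$.
- **Interpolation.** If $X$ and $X'$ are centered Gaussian vectors with covariances $A$ and $A'$, then $|\mathbb Eg(X)-\mathbb Eg(X')|\le\frac12\sum_{a,b}|A_{ab}-A'_{ab}|\,\sup|\partial_a\partial_bg|$.
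- **Hanson–Wright.** If $G$ is standard Gaussian, then $\mathbb P(|G^\top AG-\operatorname{tr}A|>s)\le2\exp(-c\min(s^2/\|A\|_F^2,\ s/\|A\|))$.
- **Sample covariance.** If $n\ge d$, then $\hat{\mathbb E}xx^\top\preceq CI$ with probability at least $1-2e^{-d}$.

The next lemma uses the usual monotonicity argument for a single neuron, as in [17].

**Lemma 8.** *Let $\sigma=2\Phi-1$ and $R(v)=\|\sigma(v\cdot x)-\sigma(\beta\cdot x)\|_\Sigma^2$. If $|v|,|\beta|\le C$, then*
$$(v-\beta)\cdot\nabla R(v)\ge c|v-\beta|^2,\qquad c|v-\beta|^2\le R(v)\le C|v-\beta|^2,$$
*and $cR\le|\nabla R|^2\le CR$. Moreover, $v\cdot\nabla R(v)\ge0$ whenever $v^\top\Sigma v\ge\beta^\top\Sigma\beta$.*

*Proof.* We have
$$\nabla R(v)=2\,\mathbb E\big[(\sigma(v\cdot x)-\sigma(\beta\cdot x))\,\sigma'(v\cdot x)\,x\big].$$
By the mean value theorem, both $(v-\beta)\cdot\nabla R$ and $R$ are expectations of $((v-\beta)\cdot x)^2$ times a bounded positive factor.

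That factor is at least $c$ on the event $\{|v\cdot x|,|\beta\cdot x|\le M\}$. Choose the constant $M$ so that the complement has probability at most $1/12$. By Cauchy–Schwarz, the complement carries at most half of $\mathbb E((v-\beta)\cdot x)^2$. This proves the displayed bounds, and hence $|\nabla R|^2\ge cR$. The bound $|\nabla R|^2\le CR$ is Cauchy–Schwarz.

For the last claim we may assume $v\neq0$. Gaussian conditioning gives $\mathbb E[\sigma(\beta\cdot x)\mid v\cdot x=t]=\sigma(\gamma t)$, with $|\gamma|\le|v^\top\Sigma\beta|/v^\top\Sigma v\le1$. Finally, $(\sigma(t)-\sigma(\gamma t))\,t\,\sigma'(t)\ge0$. ∎

**Proof of Proposition 1.** The flow is $\dot w=-\nabla R(w)$. By Lemma 8, $|w-\beta|$ is nonincreasing and $\frac{d}{dt}|w-\beta|^2\le-c|w-\beta|^2$. Also $\|f_t-f^*\|_{\Sigma^*}\le C|w-\beta|$. ∎

**Proof of Proposition 2.** Let $h(\lambda)=\mathbb E[r\mid\lambda]/\lambda$. Then
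$$\tau^*(u)-\tau(u)=\mathbb E\big[\lambda\,(h(\lambda)-1)\,e^{-u\lambda}\big].$$
If $\mathbb Er=\mathbb E\lambda$, then $h$ has mean one under the size-biased law of $\lambda$. For independent draws $\lambda_1,\lambda_2$ from that law, the right side equals
$$\tfrac12\,\mathbb E[\lambda]\;\mathbb E\big[(h(\lambda_1)-h(\lambda_2))(e^{-u\lambda_1}-e^{-u\lambda_2})\big].$$
For $u>0$ this is positive for a strictly hard shift and negative for a strictly easy one.

In general, $\tau^*-\tau$ is entire. By uniqueness of Laplace transforms, it vanishes identically if and only if $h=1$ almost surely. Otherwise its zeros are isolated. Since $q\mapsto u(q)$ is an increasing homeomorphism of $[0,\infty)$, the claims follow. ∎

## Appendix B: Proof of Theorem 3

Put $\delta=m^{-1/5}$ and take $m$ large. We first reduce to a population flow and describe the initialization. We then show that the error in the decomposition grows subexponentially in time.

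### B.1 Sampling error

**Lemma 9.** *With high probability, for every network with $|a_j|\le B$ and $|w_j|\le m$, and every $|w|\le m$,*
$$\big|(\hat{\mathbb E}-\mathbb E)\big[\ell'(f,y)\,\sigma'(w\cdot x)\,x\big]\big|\le C\delta .$$

*Proof.* Work on the event $\hat{\mathbb E}xx^\top\preceq CI$, and test against a unit vector $e$.

We use Maurey's sampling argument. Average $J=\lceil\delta^{-2}\rceil$ neurons of $f$ chosen uniformly at random. At each point this average has mean $f$ and variance at most $C/J$. Hence some choice is within $C\delta$ of $f$ in both the empirical and the population $L^2$ norms.

Round its parameters, and also $w$ and $e$, to $\delta$-nets. On the range of $f$, the function $\ell'$ is bounded and Lipschitz. By Cauchy–Schwarz, these replacements change both means of $\ell'(f,y)\sigma'(w\cdot x)\,e\cdot x$ by at most $C\delta$.

There are at most $\exp(Cd\,m^{2/5}\log m)$ rounded functions. Each is bounded by $C|e\cdot x|$, so it is sub-Gaussian. Its empirical mean therefore deviates by more than $\delta$ with probability at most $2e^{-cn\delta^2}\le2\exp(-cd\,m^{3/5})$. A union bound finishes the proof. ∎

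### B.2 The subspace $S$

If $\Sigma$ has at most $\kappa$ distinct eigenvalues, let $\Sigma'=\Sigma$. Otherwise, obtain $\Sigma'$ by rounding the eigenvalues of $\Sigma$ up to multiples of $d^{-1/2}$. Let $S$ be spanned by the projections of the vectors $\Sigma^{1/2}\beta_k$ onto the eigenspaces of $\Sigma'$.

Then $S$ is $\Sigma'$-invariant and $\dim S\le C\sqrt d$. In the first case, $\dim S\le\kappa^2$ and every $\beta_k$ lies in $S$. Let $P$ and $P_\perp$ be the projections onto $S$ and $S^\perp$.

Write $x=\Sigma^{1/2}G$ and $x'=\Sigma'^{1/2}G$, and keep the label generated from $x$. That label depends on $G$ only through $PG$. Hence $P_\perp x'$ is independent of $(Px',y)$.

For bounded weights, replacing $x$ by $x'$ changes the population velocity by $O(\|\Sigma^{1/2}-\Sigma'^{1/2}\|)=O(d^{-1/2})$. By Lemma 9, for $t\le t_B$,
$$\dot w_j=-a_j\,\mathbb E\big[\rho\,\sigma'(w_j\cdot x')\,x'\big]+O(\delta),\qquad \rho=\ell'(f(x'),y).\tag{3}$$

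### B.3 The initialization

Fix a constant $U\ge B^2+2$ with $e^{U/2\kappa}\ge4B$. Define $z_j(u)=e^{-u\Sigma'/2}P_\perp w_j(0)$.

**Lemma 10.** *With high probability, for all $\Gamma\in\{I,\Sigma',\Sigma,\Sigma^*\}$, all $|u|,|u'|\le U$ and all $j\ne l$, the following quantities are $O(\delta)$:*
$$|Pw_j(0)|,\qquad |P\Gamma z_j(u)|,\qquad z_j(u)^\top\Gamma z_l(u'),\qquad z_j(u)^\top\Gamma z_j(u)-\tau_\Gamma(u).$$
*On this event, let $\theta_j\in S$, $|\theta_j|,|a_j|\le B$ and $|u_j|\le U$ be arbitrary. Then the network $\tilde f$ with weights $\theta_j+z_j(u_j)$ satisfies*
$$\big\|\tilde f-\operatorname{avg}_j a_j\,\sigma_{\tau_\Gamma(u_j)}(\theta_j\cdot x)\big\|_\Gamma\le C\sqrt\delta.\tag{4}$$

*Proof.* Square the first two quantities. Up to a deterministic term, each of the four is then $G^\top AG/d$, with $G$ standard Gaussian in $\mathbb R^{2d}$ and $\|A\|\le C$. Each has mean $O(d^{-1/2})$, because $\dim S\le C\sqrt d$ and $\|\Sigma-\Sigma'\|\le d^{-1/2}$.

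By Hanson–Wright, a deviation of $d^{-2/5}$ has probability at most $2\exp(-cd^{1/5})$. Take a union bound over $j$, $l$ and a grid of mesh $1/d$ in $(u,u')$. With high probability $\max_j|w_j(0)|\le2$, and then all four quantities are $C$-Lipschitz in $(u,u')$. Since $d^{-1/5}\le\delta$, the first claim follows.

For (4), put
$$g_j=\sigma\big(\theta_j\cdot x+z_j(u_j)\cdot x\big)-\sigma_{\tau_\Gamma(u_j)}(\theta_j\cdot x).$$
For $j\ne l$, the product $g_jg_l$ is a function with bounded second derivatives of the four Gaussians $\theta_j\cdot x$, $\theta_l\cdot x$, $z_j\cdot x$ and $z_l\cdot x$.

Compare with the Gaussian law in which the last two are independent of each other and of the first two, with variances $\tau_\Gamma(u_j)$ and $\tau_\Gamma(u_l)$. Under that law the expectation is zero, and the two covariance matrices differ by $O(\delta)$. Interpolation gives $\mathbb Eg_jg_l=O(\delta)$. The diagonal terms contribute $O(1/N)$ to the squared norm, which proves (4). ∎

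The rest of the argument is deterministic on the events of Lemmas 9 and 10.

### B.4 Dynamics outside $S$

Drop the prime from $x'$, and let $\theta_j=Pw_j$ and $\zeta_j=P_\perp w_j$. Split the loss derivative as
$$\bar\rho=\mathbb E[\rho\mid Px,y],\qquad \Delta=\rho-\bar\rho,\qquad V=\mathbb E\Delta^2 .$$
Define $u_j$, $e_j$ and $Y$ by
$$\dot u_j=2a_j\,\mathbb E[\bar\rho\,\sigma''(w_j\cdot x)],\quad u_j(0)=0,\qquad e_j=\zeta_j-z_j(u_j),\qquad Y(t)=\int_0^t(\sqrt V+\delta).$$
Let $t_*$ be the smallest of four times: $T$, $t_B$, the first time that some $|u_j|=U$, and the first time that $Y=\delta^{1/4}$. All estimates below are on $[0,t_*]$.

Apply Stein's lemma to $P_\perp x$, conditionally on $(Px,y)$, in the $\bar\rho$ part of (3). This gives
$$\dot\zeta_j=-\tfrac12\dot u_j\,\Sigma'\zeta_j-a_j\,\mathbb E\big[\Delta\,\sigma'(w_j\cdot x)\,P_\perp x\big]+O(\delta).\tag{5}$$
Subtracting the derivative of $z_j(u_j)$,
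$$\dot e_j=-\tfrac12\dot u_j\,\Sigma' e_j-a_j\,\mathbb E\big[\Delta\,\sigma'(w_j\cdot x)\,P_\perp x\big]+O(\delta),\qquad e_j(0)=0.\tag{6}$$

The term containing $\Delta$ has norm at most $C\sqrt V$. The propagator $e^{-(u_j(t)-u_j(s))\Sigma'/2}$ is bounded. Therefore
$$\max_j|e_j(t)|\le C\,Y(t)\le C\delta^{1/4}.\tag{7}$$
In particular $|\Sigma'\zeta_j|\ge c$, so (5) gives
$$|\dot u_j|\le C\big(|\dot w_j|+\sqrt V+\delta\big).\tag{8}$$

We next show that the term containing $\Delta$ is dissipative on average. Let $D=\operatorname{avg}_j|e_j|^2$, and let $\tilde f$ be the network with weights $w_j-e_j$. By Taylor's theorem,
$$\big\|\operatorname{avg}_j a_j\,\sigma'(w_j\cdot x)\,e_j\cdot x-(f-\tilde f)\big\|_{\Sigma'}\le CD .$$
The variable $\Delta$ is orthogonal to every function of $Px$. Hence (4) gives $|\mathbb E\Delta\tilde f|\le C\sqrt{V\delta}$.

Let $(f^\circ,\rho^\circ)$ be obtained from $(f,\rho)$ by resampling $P_\perp x$. Since $\ell'(\cdot,y)$ is nondecreasing and $\kappa$-Lipschitz,
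$$\mathbb E[\Delta f]=\tfrac12\,\mathbb E\big[(\rho-\rho^\circ)(f-f^\circ)\big]\ge\tfrac1{2\kappa}\,\mathbb E(\rho-\rho^\circ)^2=V/\kappa .$$

Now pair (6) with $e_j$ and average over $j$:
$$\tfrac12\dot D\le CY^2\operatorname{avg}_j|\dot u_j|-V/\kappa+C\sqrt V\,(\sqrt\delta+D)+C\delta .$$
By (7), $D\le C\sqrt\delta$. Young's inequality then gives
$$\dot D+V/\kappa\le CY^2\operatorname{avg}_j|\dot u_j|+C\delta.\tag{9}$$

### B.5 Subexponential growth

Inequality (9) says that errors are amplified only while the neurons move. Gradient flow has a finite budget for movement. Indeed, the empirical loss decreases at rate at least $\operatorname{avg}_j|\dot w_j|^2$, and it varies by at most $C$ over networks with $|a_j|\le B$. Hence
$$\int_0^{t_*}\operatorname{avg}_j|\dot w_j|^2\le C .$$

Let $h=c_0T^{1/4}$, where $c_0$ is a small constant. Partition $[0,t_*]$ by ending an interval as soon as its length reaches $h$ or its share of the last integral reaches $T^{-3/4}$. This produces $M\le CT^{3/4}/c_0$ intervals.

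On one such interval $I=[t_0,t_1]$, (8) and Cauchy–Schwarz give
$$A_I:=h\int_I\operatorname{avg}_j|\dot u_j|\le Ch\big(\sqrt{hT^{-3/4}}+\delta^{1/4}\big)=Cc_0^{3/2}+o(1).$$
Integrate (9) over $I$, and use $D(t_0)\le CY(t_0)^2$:
$$h\int_IV\le ChY(t_0)^2+CA_IY(t_1)^2+Ch^2\delta .$$
Since $Y(t_1)-Y(t_0)\le(h\int_IV)^{1/2}+h\delta$, we obtain
$$Y(t_1)\le(1+C\sqrt h)\,Y(t_0)+C\sqrt{A_I}\,Y(t_1)+Ch\sqrt\delta .$$

Choose $c_0$ so that $C\sqrt{A_I}\le\frac12$. For large $m$ we have $h\ge1$, and so $Y(t_1)\le Ch\,(Y(t_0)+\sqrt\delta)$. Iterating over the $M$ intervals,
$$Y(t_*)\le\exp\big(CT^{3/4}\log T\big)\sqrt\delta=m^{-1/10+o(1)}\le m^{-1/11}.\tag{10}$$
Here we used $T^{3/4}=(\log m)^{15/16}$. In particular, $Y$ never reaches $\delta^{1/4}=m^{-1/20}$.

### B.6 Completion of the proof

We have $|z_j(u)-e^{-u\Sigma/2}w_j(0)|=O(\delta)$ and $\|f-\tilde f\|_\Gamma\le C\max_j|e_j|$. So (4), (7) and (10) give both conclusions of Theorem 3 on $[0,t_*]$.

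It remains to exclude $|u_j|=U$. Since $z_j(u)\cdot w_j(0)=|z_j(u/2)|^2$, Lemma 10 gives
$$w_j(t)\cdot w_j(0)=\mathbb E_\mu e^{-u_j\lambda/2}+o(1).$$
Under the hypothesis of the theorem, the left side lies in $[1/B,2B]$. At $u_j=U$ the expectation is at most $1/(4B)$, and at $u_j=-U$ it is at least $4B$. Thus $t_*$ cannot precede any time $t$ allowed in the theorem. ∎

## Appendix C: The Gain Law and the Error Floor

**Proof of Theorem 4.** Keep the notation of Appendix B, and put $\epsilon=m^{-1/11}$. The erf activation satisfies $\sigma''(t)=-t\,\sigma'(t)$. Pairing (3) with $2w_j$ gives
$$\frac{d}{dt}|w_j|^2=2a_j\,\mathbb E[\rho\,\sigma''(w_j\cdot x)]+O(\delta)=\dot u_j+O(\sqrt V+\delta).$$
Lemma 10 gives $|w_j(0)|^2=1+O(\delta)$. Integrating and using (10), we obtain the conservation law
$$u_j=|w_j|^2-1+O(\epsilon)\qquad\text{on }[0,t_*].$$
Since $U\ge B^2+2$, no $|u_j|$ reaches $U$. Hence $t_*=\min(T,t_B)$, with no overlap hypothesis.

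By Lemma 10, (7) and (10), $|\zeta_j|^2=\mathbb E_\mu e^{-u_j\lambda}+O(\epsilon)$. Therefore
$$|\theta_j|^2=|w_j|^2-|\zeta_j|^2=H(u_j)+O(\epsilon).$$
Since $H(0)=0$ and $H'\ge1$, this forces $u_j\ge-O(\epsilon)$. With $u_j^+=\max(u_j,0)$, it follows that
$$|v_j|^2=\frac{H(u_j^+)}{1+\tau(u_j^+)}+O(\epsilon).$$
As $u(\cdot)$ is 1-Lipschitz, $u_j=u(|v_j|^2)+O(\epsilon)$.

Finally, $\sigma_{\tau(u_j)}(\theta_j\cdot x)=\sigma(v_j\cdot x)$, and
$$\sigma_{\tau^*(u_j)}(\theta_j\cdot x)=\sigma\Big(\big(\xi(|v_j|^2)+O(\epsilon)\big)\,v_j\cdot x\Big).$$
Substituting these into the second conclusion of Theorem 3 proves the result. ∎

**Proof of Theorem 5.** Here $\dim S\le\kappa^2$, and $S$ contains all the $v_j$ and $\beta_k$. Consider the signed measure
$$\nu=\operatorname{avg}_j a_j\,\delta_{v_j}-\sum_kb_k\,\delta_{\beta_k}.$$
It is supported in a ball of radius $C$ in $S$ and has total variation at most $C$. By Theorem 4, it suffices to find $\delta_0$ such that every such measure satisfies
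$$\Big\|\int\sigma(v\cdot x)\,d\nu\Big\|_\Sigma\le2\delta_0\quad\Longrightarrow\quad\Big\|\int\sigma\big(\xi(|v|^2)\,v\cdot x\big)\,d\nu\Big\|_{\Sigma^*}\le\frac\varepsilon2 .$$

Suppose that no $\delta_0$ works, and take counterexamples with $\delta_0\to0$. Pass to a subsequence on which $\dim S=p$ is constant, and identify $S$ isometrically with $\mathbb R^p$. Along a further subsequence:

- the compressions of $\Sigma$ and $\Sigma^*$ to $S$ converge to positive definite matrices;
- the measures converge weakly;
- the gains converge uniformly on compact sets, by Arzelà–Ascoli.

Both norms pass to the limit by dominated convergence. The limiting measure therefore satisfies $\int\sigma(v\cdot x)\,d\nu=0$ for all $x\in\mathbb R^p$.

Every odd Taylor coefficient of $\sigma$ at zero is nonzero. Hence $\int(v\cdot x)^k\,d\nu=0$ for all odd $k$ and all $x$. So $\nu$ annihilates all odd polynomials and, by Weierstrass approximation, all odd continuous functions. The function $v\mapsto\sigma(\xi(|v|^2)\,v\cdot x)$ is odd and continuous. The second norm thus tends to zero, a contradiction. ∎

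**Proof of Corollary 6.** By Hanson–Wright, $|\beta_k|^2\to1$ and $\beta_k^\top\Sigma^*\beta_l\to s_*\mathbf 1_{k=l}$ in probability. The functions $H$, $\tau$ and $\tau^*$ converge locally uniformly, so $\xi(|\beta_k|^2)\to\xi$.

In the limit, the $K$ summands of $f^\sharp-f^*$ are odd functions of independent Gaussians. The cross terms vanish, which gives the formula. By Proposition 2, $\xi\ne1$ for a strictly hard or strictly easy shift, so the limit is positive.

For the last claim, condition on the $\beta_k$ and apply Theorem 5 with $\varepsilon$ equal to half the square root of the limit. At each time, either $E_\Sigma>\delta_0^2$ or $E_{\Sigma^*}^{1/2}\ge\varepsilon-o(1)$. ∎

## Appendix D: Proof of Theorem 7

For $W=(w_j)_j$, write $\langle W,W'\rangle=\operatorname{avg}_jw_j\cdot w_j'$, and let $|W|$ be the associated norm. Let $f_W$ be the network with weights $W$, and let $L(W)=\|f_W-f^*\|_\Sigma^2$. The population velocity is
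$$\mathcal V_j(W)=-2\,\mathbb E\big[(f_W-f^*)\,\sigma'(w_j\cdot x)\,x\big].$$
For $\Gamma\in\{\Sigma,\Sigma^*\}$ we have $\|f_W-f_{W'}\|_\Gamma\le C|W-W'|$. By Taylor's theorem, for all $W$ and $W'$,
$$\langle\mathcal V(W),W-W'\rangle=-2\,\mathbb E\big[(f_W-f^*)(f_W-f_{W'})\big]+O\big(\sqrt{L(W)}\,|W-W'|^2\big).\tag{11}$$

### D.1 A reduced flow

Let $v=\theta/\sqrt{1+\tau(u)}$, and take $R$ from Lemma 8. Starting from $\theta=0$ and $u=0$, solve
$$\dot\theta=-\frac{\nabla R(v)}{\sqrt{1+\tau(u)}},\qquad \dot u=-\frac{2\,v\cdot\nabla R(v)}{1+\tau(u)} .$$
Then $\frac d{dt}|\theta|^2=-2\,v\cdot\nabla R(v)=H'(u)\,\dot u$. Hence $|\theta|^2=H(u)$, which implies $u\ge0$ and $\tau(u)\le\kappa$.

By the last claim of Lemma 8, $|\theta|$ cannot increase once it exceeds a constant. So $\theta$, $v$ and $u$ stay bounded. The chain rule and $\tau'\le0$ give
$$\frac d{dt}R(v)=-\frac{|\nabla R(v)|^2}{1+\tau}+\frac{\tau'(u)\,\dot u^2}{4}\le-cR(v).$$
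Thus $R(v)$, $\dot\theta$ and $\dot u$ decay exponentially. The pair $(\theta,u)$ converges exponentially, and its limit has $v=\beta$ and $u=u(|\beta|^2)$.

### D.2 An approximate solution

Define $\tilde w_j=\theta+\zeta_j$, where $\zeta_j=e^{-u\Sigma/2}w_j(0)$, and let $F=\sigma(v\cdot x)$. Write $\mathbb E_0$ for expectation over the initialization.

For fixed $x$, the variables $\zeta_j\cdot x$ are independent centered Gaussians of variance $x^\top e^{-u\Sigma}x/d$. Under $x\sim\mathcal N(0,\Gamma)$, this quadratic form has mean $\tau_\Gamma(u)$ and variance $O(1/d)$. Since $\sigma_\tau$ is Lipschitz in $\tau$,
$$\mathbb E_0\big\|f_{\tilde W}-\sigma_{\tau_\Gamma(u)}(\theta\cdot x)\big\|_\Gamma^2\le C/N+C/d\le C/m.\tag{12}$$
For $\Gamma=\Sigma$, the comparison function is $F$.

We claim that
$$\mathbb E_0\big|\mathcal V(\tilde W)-\dot{\tilde W}\big|\le Cm^{-1/2}.\tag{13}$$
By (12), we may replace $f_{\tilde W}$ by $F$ in $\mathcal V_j$. By Stein's lemma, the resulting vector is
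$$-2\Sigma\Big(\mathbb E[(F-f^*)\sigma''(\tilde w_j\cdot x)]\,\tilde w_j+\mathbb E[\sigma'(v\cdot x)\sigma'(\tilde w_j\cdot x)]\,v-\mathbb E[\sigma'(\beta\cdot x)\sigma'(\tilde w_j\cdot x)]\,\beta\Big).$$
By interpolation, its three coefficients are Lipschitz in $(\zeta_j^\top\Sigma\theta,\ \zeta_j^\top\Sigma\beta,\ \zeta_j^\top\Sigma\zeta_j)$. This triple is within $O(d^{-1/2})$ of $(0,0,\tau(u))$ in $L^4$.

At the latter value, $\zeta_j\cdot x$ acts as independent noise of variance $\tau$. Using Stein's lemma again, the vector becomes
$$-2\,\mathbb E[(F-f^*)\,\sigma_\tau'(\theta\cdot x)\,x]-2\,\mathbb E[(F-f^*)\,\sigma_\tau''(\theta\cdot x)]\,\Sigma\zeta_j .$$
For the erf activation,
$$\sigma'_\tau(\theta\cdot x)=\frac{\sigma'(v\cdot x)}{\sqrt{1+\tau}},\qquad \sigma''_\tau(\theta\cdot x)=-\frac{(v\cdot x)\,\sigma'(v\cdot x)}{1+\tau}.$$
So the vector equals $\dot\theta-\frac12\dot u\,\Sigma\zeta_j=\dot{\tilde w}_j$, which proves (13).

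### D.3 Tracking up to time $T_1=m^{1/12}$

Let $g=|W-\tilde W|$, so that $g(0)=0$. Apply (11) to $(W,\tilde W)$ and to $(\tilde W,W)$, and add. The main terms sum to $-2\|f_W-f_{\tilde W}\|_\Sigma^2\le0$. Moreover,
$$\sqrt{L(\tilde W)}\le Ce^{-ct}+\|f_{\tilde W}-F\|_\Sigma,\qquad \sqrt{L(W)}\le\sqrt{L(\tilde W)}+Cg .$$
On the event $\hat{\mathbb E}xx^\top\preceq CI$, every neuron has bounded speed. Hence $|w_j|\le m$ on $[0,T_1]$, and Lemma 9 applies. For almost every $t\le T_1$,
$$\dot g\le C\big(e^{-ct}+\|f_{\tilde W}-F\|_\Sigma+g\big)\,g+\big|\mathcal V(\tilde W)-\dot{\tilde W}\big|+Cm^{-1/5}\mathbf 1_{n<\infty}.$$

By (12), (13) and Markov's inequality, with high probability,
$$\int_0^{T_1}\Big(\|f_{\tilde W}-F\|_\Sigma+\big|\mathcal V(\tilde W)-\dot{\tilde W}\big|\Big)\,dt\le m^{-1/3}.$$
While $g\le1/T_1$, the coefficient of $g$ has integral at most $C$. Grönwall's inequality then gives
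$$g\le Cm^{-7/60},\qquad\text{and}\qquad g\le Cm^{-1/3}\ \text{ if }n=\infty .$$
Both bounds are $o(1/T_1)$, so they hold on all of $[0,T_1]$. The bound $|\dot w_j|\le C\sqrt{L(W)}+Cm^{-1/5}$ now has integral at most $C$, so the weights stay bounded.

Let $W^\infty=\lim_{t\to\infty}\tilde W(t)$. Then $|\tilde W(t)-W^\infty|\le Ce^{-ct}$. By (12) at $t=\infty$ and Markov's inequality, with probability at least $0.995$,
$$L(W^\infty)\le C/m,\qquad\|f_{W^\infty}-f^\sharp\|_{\Sigma^*}^2\le C/m.\tag{14}$$
Since $7/60>1/10$, both bounds of the theorem follow for $t\le T_1$.

### D.4 Persistence when $n=\infty$

The loss $L$ is now nonincreasing, so the first bound of the theorem extends to all $t$.

Put $Q=|W-W^\infty|^2$. Then $Q(T_1)\le Cm^{-2/3}$. By (11), (14) and Young's inequality,
$$\dot Q\le-4L+C\sqrt L\,\big(m^{-1/2}+Q\big)\le-2L+C\big(m^{-1}+Q^2\big).$$
Let $T_2=T_1+m^{1/3}$. While $Q\le m^{-1/2}$, we have $\dot Q\le-2L+C/m$. It follows that $Q\le Cm^{-2/3}$ on $[T_1,T_2]$, and that
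$$m^{1/3}L(W(T_2))\le\int_{T_1}^{T_2}L\le Cm^{-2/3}.$$
Thus $L(W(T_2))\le C/m$. Since $\dot L=-|\dot W|^2$, Cauchy–Schwarz gives, for $t\ge T_2$,
$$|W(t)-W(T_2)|^2\le t\,L(W(T_2))\le Ct/m .$$
Hence $|W(t)-W^\infty|\le C(m^{-1/3}+\sqrt{t/m})$ for all $t\ge T_1$. Together with (14), this proves the second bound. ∎
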